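# Limits of Detecting Identifiability from Multiple Databases with Structural Zeros

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jia, Geng and Wang gave a fast algorithm for detecting whether several incomplete and selectively sampled databases identify a discrete joint distribution. Their proof tacitly assumes that no cell has probability zero. We ask how far the result can be extended when only the sampling strata are assumed to have positive probability. Identifiability for all numbers of levels at once can still be decided in polynomial time, by a different algorithm. For binary variables, however, the problem is coNEXP-hard. For binary variables together with three variables whose numbers of levels are unbounded, it is undecidable. Both lower bounds hold even if all margins of order at most $p^{1-\varepsilon}$ are positive, where $p$ is the number of variables and $\varepsilon>0$ is fixed. They are sharp for designs in which each database is either unselected or complete. For these designs the binary problem is coNEXP-complete, and the problem with two unbounded variables is decidable.

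## 1 Introduction

Studies of one population often record different variables and select their subjects in different ways. A case-control study fixes the disease status, a follow-up study fixes the exposure, and a survey may omit both. Before pooling such databases, one wants to know whether they determine the joint distribution. Jia, Geng and Wang [10] gave an algorithm for this question which reads only the *design*, that is, the lists of observed and designed variables. Its proof divides by conditional probabilities, so it applies to positive distributions. In applications, some combinations of values may be impossible, and one may not know which. The definition of identifiability in [10] still makes sense as long as every sampling stratum has positive probability.

Determination of a distribution by conditionals was studied earlier by Gelman and Speed [7]. The effect of zeros on *given* conditional tables is treated in [2, 16], and Emerson [5] showed that zeros make compatibility of two conditionals encoded by circuits PSPACE-complete. Our input contains no tables or circuits. The closest lower bounds concern implication between conditional independence statements. This is undecidable when some variables are required to be binary, by Li [12], and coNEXP-hard when all are binary, by Makowski [14]. A design states no independence assumptions, so those results do not apply to it directly. We know of no earlier lower bound for identifiability of designs.

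In this paper, we show that once zeros are allowed, the difficulty of the problem depends on what is known about the levels. Call a design *simple* if each database either has no selection or omits no variable.

| Levels of the variables | Designs | Detecting identifiability |
|---|---|---|
| all unrestricted | arbitrary | polynomial time (Theorem 1) |
| all binary | simple | coNEXP-complete (Theorem 2) |
| three unrestricted, the rest binary | simple | undecidable (Theorem 3) |
| two unrestricted, the rest fixed and finite | simple | decidable (Theorem 4) |

Thus no polynomial-time extension of the algorithm in [10] is correct and complete for binary variables with zeros. This needs no complexity assumption. Theorem 5 shows that positivity of all margins of order at most $p^{1-\varepsilon}$ does not remove the lower bounds.

Our proofs view a failure of identifiability as a scheme for sharing one secret bit. Secret sharing was used to construct pairs of distributions in a related way in [9], and hardness results for share size appear in [1]. Storing information in the choice of a linear form in two bits is a device used by Li [13], who also reduces from periodic tiling. Encoding tilings with three variables goes back to [11].

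Section 2 fixes the notation. Section 3 gives the polynomial-time algorithm. In Section 4, we express logical conditions by databases, and in Section 5 we derive the bounds. Section 6 gives a numerical example.

## 2 Notation and Definitions

Let $V$ be a set of $p$ variables. Each has at least two and at most countably many levels. A *bit* is a variable with levels $0,1$, and bits are added modulo 2. A *cell* $x$ is a value of $V$, and $x_S$ is its restriction to $S\subseteq V$. The margin of an absolutely summable table $\delta$ on $S$ is written $\delta_S$.

As in [10], a database $[B_k|A_k]$ observes the variables $B_k$ within each stratum of the designed variables $A_k$, and $V_k=A_k\cup B_k$. A *design* is a list of $K$ databases.

**Definition 1.** A distribution $P$ is *admissible* if $P_{A_k}$ is positive everywhere for every $k$. Two admissible distributions are *equivalent* if they have the same conditional distribution of $B_k$ given $A_k$ for every $k$. For given levels, the design is *identifying* if equivalent distributions are equal.

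This is the definition of [10], applied to every distribution for which the observed conditionals exist. We permit $B_k=\emptyset$. A database $[\emptyset|A]$ just records the assumption that the margin on $A$ is positive.

A design is *simple* if $A_k=\emptyset$ or $V_k=V$ for every $k$. It is then described by the two families
$$\mathcal M=\{\emptyset\}\cup\{B_k:A_k=\emptyset\},\qquad \mathcal A=\{A_k:V_k=V\}.$$

## 3 Conditions for Identifiability with Unrestricted Levels

We begin with three rules on which the algorithm rests.

**Lemma 1.** *Let $P,Q$ be equivalent, let $\Omega$ be the support of $P+Q$, and put $h=Q/(P+Q)$ on $\Omega$. Call $S$ sufficient if $h$ is a function of $x_S$ on $\Omega$.*

*(a) If $V_k$ is sufficient, then so is $A_k$.*

*(b) If $S,T$ are sufficient and lie in one set $A_k$, then $S\cap T$ is sufficient.*

*(c) If $\emptyset$ is sufficient, then $P=Q$.*

*Proof.* The function $h_S=Q_S/(P_S+Q_S)$ is a weighted mean of $h$ over the cells with given $x_S$. So $S$ is sufficient exactly when $h=h_S$ on $\Omega$. Cancelling the common conditional probability gives $h_{V_k}=h_{A_k}$ on $\Omega$, which proves (a).

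In (b), every value of $S\cup T$ occurs in $\Omega$. Hence $h_S(x_S)=h_T(x_T)$ identically, and this function depends only on $x_{S\cap T}$. In (c), $h=h_\emptyset=1/2$. ∎

**Algorithm:** Detect identifiability for all choices of levels.

1. Start with the family $\mathcal L=\{V\}$ and with all databases unmarked.
2. If database $k$ is unmarked and $V_k$ contains a member of $\mathcal L$, mark it and add $A_k$ to $\mathcal L$.
3. If some $A_k$ contains two distinct members $S,T$ of $\mathcal L$, replace them by $S\cap T$.
4. Repeat Steps 2 and 3 until neither applies. Accept if $\emptyset\in\mathcal L$.

Each of Steps 2 and 3 is performed at most $K$ times, so the running time is polynomial. If $[\emptyset|V]$ is in the design, Step 3 always reduces $\mathcal L$ to one set, and we recover the algorithm of [10].

*Example 1.* The design $[456|1237]$, $[147|23]$, $[45|6]$, $[2|1347]$, $[3|45]$ is accepted in [10, Example 1]. Our algorithm stops at $\mathcal L=\{V,23,1347\}$ and rejects it.

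In fact, it is not identifying even for bits. For $s=0,1$, let $\mu_s$ be uniform on the cells with
$$x_2+x_3=x_1+x_3+x_4+x_7=s.$$
The sets $1237$, $23$ and $1347$ determine $s$, while $456$ and $345$ are uniform under both $\mu_0$ and $\mu_1$. All mixtures $\theta\mu_0+(1-\theta)\mu_1$ with $0<\theta<1$ are admissible and equivalent.

**Theorem 1.** *If the algorithm accepts, the design is identifying for every choice of levels. If it rejects, the design is not identifying when each variable has $2^{K+1}$ levels.*

*Proof.* Supersets of sufficient sets are sufficient. By Lemma 1, every member of $\mathcal L$ is therefore sufficient for every equivalent pair. This gives the first statement.

Suppose that the algorithm rejects. The final family has between $1$ and $K+1$ members, all nonempty. Each $A_k$ contains at most one member. If $V_k$ contains a member, then so does $A_k$.

For $s=0,1$, define $\mu_s$ by the standard additive sharing of $s$ [3]. Independently for each $S\in\mathcal L$, draw bits $(r_{S,v})_{v\in S}$ uniformly subject to having sum $s$. The value of $v$ is the list of its bits $r_{S,v}$, padded to length $K+1$ with independent fair bits.

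A set of variables containing no member of $\mathcal L$ is uniform under both distributions. On a set containing exactly one member, their margins have complementary supports. Thus
$$P=(2\mu_0+\mu_1)/3,\qquad Q=(\mu_0+2\mu_1)/3$$
are distinct and admissible. If $V_k$ contains no member, then $P_{V_k}=Q_{V_k}$. Otherwise the stratum $a_k$ determines $s$, and both conditionals equal $\mu_s(b_k|a_k)$. So $P$ and $Q$ are equivalent. ∎

## 4 Expressing Logical Conditions by Databases

In this section, we prove the lemmas needed for the lower bounds. A *witness* for a simple design consists of a set $\Omega$ of cells and a nonzero, absolutely summable table $\delta$ vanishing outside $\Omega$, such that:

- **(W1)** $\delta_M=0$ for each $M\in\mathcal M$.
- **(W2)** For each $A\in\mathcal A$, every value of $A$ occurs in $\Omega$, and $\operatorname{sign}\delta\in\{+,0,-\}$ is a function of $x_A$ on $\Omega$.

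A witness survives an increase in the number of levels, since we can split a level and divide its entries in fixed positive proportions.

A *parity set* is a set $S\in\mathcal A$ of bits such that each proper subset of $S$ lies in a member of $\mathcal M$.

**Lemma 2.** *(a) A simple design fails to be identifying exactly when it has a witness. A witness $(\Omega,\delta)$ gives two distinct equivalent distributions with support $\Omega$.*

*(b) For any witness and parity set $S$, there is a constant $\epsilon\in\{0,1\}$ such that $\operatorname{sign}\delta(x)=(-1)^{\epsilon+\sum_{v\in S}x_v}$ throughout $\Omega$.*

*Proof.* (a) Given equivalent $P\ne Q$, take $\delta=P-Q$ and let $\Omega$ be the support of $P+Q$. Then (W1) is immediate, and (W2) follows from admissibility and Lemma 1(a).

Conversely, take a summable table $w\ge0$ with support $\Omega$ such that $w=|\delta|$ wherever $\delta\ne0$. The tables $2w+\delta$ and $2w-\delta$ have the same total. Normalize them to obtain $P$ and $Q$. These are admissible and have equal margins on $\mathcal M$. On each stratum of each $A\in\mathcal A$, both are positive multiples of $w$. Hence they are equivalent.

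(b) The table $\delta_S$ sums to zero along each coordinate, so it equals $c(-1)^{\sum_{v\in S}x_v}$ for some $c$. By (W2), $\delta(x)$ and $\delta_S(x_S)$ have the same sign for $x\in\Omega$. In particular $c\ne0$. ∎

Next we introduce an intermediate language. A *system* on a set $W$ of variables, at least one of which is a bit, is a list of conditions of two kinds.

- $\mathrm U(T|C)$, for a nonempty set $T$ of bits and $C\subseteq W\setminus T$, says that $T$ is uniformly distributed and independent of $C$. We omit $C$ when it is empty.
- $\mathrm F(y|C)$, for a bit $y$ and $C\subseteq W$, says that every value of $C$ has positive probability and that $y$ is a function of $C$.

Every system includes $\mathrm U(y)$ for each of its bits $y$. Variables whose levels are left unspecified are not counted as bits. A *solution* is a distribution of $W$ satisfying all the conditions.

**Lemma 3.** *From a system $\Sigma$ one can construct in polynomial time a simple design $D(\Sigma)$, adding only bits, with the following property. For any levels, $\Sigma$ has a solution exactly when $D(\Sigma)$ is not identifying. Moreover, every bit of $D(\Sigma)$ lies in a parity set.*

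*Proof.* Add a bit $z_T$ for each set $T$ that occurs in a condition $\mathrm U(T|C)$, and write $z_y$ for $z_{\{y\}}$. Define the design as follows.

- Put $W$ in $\mathcal M$.
- For each $\mathrm U(T|C)$, put $T\cup\{z_T\}$ in $\mathcal A$. For each $t\in T$, put $C\cup(T\setminus\{t\})\cup\{z_T\}$ in $\mathcal M$.
- For each $\mathrm F(y|C)$, put $C\cup\{z_y\}$ in $\mathcal A$.

Each $T\cup\{z_T\}$ is a parity set, and these sets cover all bits.

Let $\mu$ be a solution. For $s=0,1$, extend it to $\mu_s$ by setting $z_T=s+\sum_{t\in T}t$. The $\mathrm U$ conditions imply that $\mu_0$ and $\mu_1$ agree on each member of $\mathcal M$. On each member of $\mathcal A$, their margins have complementary supports. So $\mu_0-\mu_1$, with its support, is a witness.

Conversely, let $(\Omega,\delta)$ be a witness. Let $\mu_0,\mu_1$ be the normalized positive and negative parts of $\delta$. They agree on each member of $\mathcal M$, so they have a common margin $\mu$ on $W$. By Lemma 2(b), their supports cover $\Omega$, and under $\mu_s$ we have
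$$z_T=s+\epsilon_T+\sum_{t\in T}t$$
for constants $\epsilon_T$.

Consider a condition $\mathrm U(T|C)$ and $t\in T$. The tuple
$$\Big(C,\ T\setminus\{t\},\ z_T+\epsilon_T+\sum_{t'\in T\setminus\{t\}}t'\Big)$$
has the same law under $\mu_0$ and $\mu_1$. Its last entry is $t+s$ under $\mu_s$. Thus $\mu_{C\cup T}$ is invariant under flipping any one bit of $T$, and the condition holds.

Consider a condition $\mathrm F(y|C)$. By (W2), every value $c$ of $C$ has positive probability under $\mu$. If both values of $y$ were possible with $c$, then $(C,z_y)=(c,\epsilon_{\{y\}})$ would be possible under both $\mu_0$ and $\mu_1$. This contradicts (W2). Hence $\mu$ is a solution. ∎

All bits in a system are fair. The next lemma shows that a system can nevertheless force a multiplication.

**Lemma 4.** *There is a fixed system $G(a_1,a_2,a_3)$ on 70 bits, including $a_1,a_2,a_3$ and an output bit $g$, with the following properties.*

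*(a) If $(a_1,a_2,a_3)$ is uniform, the other bits can be defined as functions of it to give a solution with $g=a_1+a_2a_3$.*

*(b) In every solution, $g=a_1+a_2a_3+\alpha a_2+\beta a_3+\gamma$ for some constants $\alpha,\beta,\gamma$.*

*Proof.* A function $f:\mathbb F_2^3\to\mathbb F_2$ is *balanced* if it takes each value four times. A tuple of functions is *uniform* if its value at a uniform point is uniform. Take a bit $y_f$ for each of the 70 balanced functions, and identify the bits of the coordinate functions with $a_1,a_2,a_3$. Impose:

- $\mathrm F(y_f|a_1,a_2,a_3)$ for every $f$;
- $\mathrm U(y_f,y_{f'})$ and $\mathrm F(y_{f+f'}|y_f,y_{f'})$ for every uniform pair $(f,f')$;
- $\mathrm U(y_f,y_{f'},y_{f''})$ for every uniform triple $(f,f',f'')$.

Let $g=y_{a_1+a_2a_3}$. Setting $y_f=f(a_1,a_2,a_3)$ proves (a).

For (b), take any solution. Then $y_f=\hat f(a_1,a_2,a_3)$ for balanced functions $\hat f$, and the map $f\mapsto\hat f$ preserves uniform pairs and triples. Write $f\equiv f'$ if $f+f'$ is constant.

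Every balanced function of two bits is affine. If $(f,f')$ is uniform, then $f+f'$ forms a uniform pair with each of $f$ and $f'$. It follows that
$$\widehat{f+f'}\equiv\hat f+\hat f'\qquad\text{for every uniform pair }(f,f').\tag{1}$$
In particular, $\hat\ell\equiv\ell$ for each nonzero linear form $\ell$.

Put $\langle f,f'\rangle=\sum_x f(x)f'(x)\in\mathbb F_2$. This is the coefficient of $a_1a_2a_3$ in the multilinear form of $ff'$. On balanced functions it is unchanged by adding constants. A pair of balanced functions is uniform exactly when they have two common ones. Equivalently,
$$\langle f,f'\rangle=0\quad\text{and}\quad f\not\equiv f'.\tag{2}$$

With indices modulo 3, let $f_i=a_i+a_{i+1}+a_{i+1}a_{i+2}$. These functions are balanced. Direct expansion gives $\langle f_i,f_j\rangle=0$ for all $i,j$, and $\langle f_i,a_j\rangle=1$ exactly when $i=j$. Since $(f_i,a_{i+1},a_{i+2})$ is uniform, so is $(\hat f_i,a_{i+1},a_{i+2})$. Therefore
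$$\hat f_i=a_i+\lambda_i a_{i+1}a_{i+2}+(\text{an affine function of }a_{i+1},a_{i+2}),$$
where $\lambda_i=\langle\hat f_i,a_i\rangle$.

For $i\ne j$, the pairs $(f_i,a_j)$, $(f_i,f_j)$ and $(f_i+a_j,f_j+a_i)$ are uniform by (2). Using (1), we obtain
$$0=\langle\hat f_i+a_j,\hat f_j+a_i\rangle=\lambda_i+\lambda_j.$$
Thus all three $\lambda_i$ are equal.

Suppose that they are zero. For $v\in\mathbb F_2^3$, put $f_v=\sum_i v_if_i$, and let $\ell_v$ be the linear part of the affine function $\sum_i v_i\hat f_i$. Let $v\ne0$. By (1), (2) and induction on the number of terms, $f_v$ is balanced and $\widehat{f_v}\equiv\ell_v$. In particular $\ell_v\ne0$.

The map $v\mapsto\ell_v(v)$ is a polynomial of degree at most two in three variables over $\mathbb F_2$. It therefore has an even number of zeros. One zero is $0$, so there is another, $v\ne0$. For this $v$ we have $\langle f_v,\ell_v\rangle=\ell_v(v)=0$, and $f_v$ is not affine. Hence $(f_v,\ell_v)$ is uniform. But $\widehat{f_v}\equiv\ell_v\equiv\widehat{\ell_v}$, so its image is not uniform. This is a contradiction.

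Thus $\lambda_1=1$. Applying (1) to $f_1+a_2=a_1+a_2a_3$ proves (b). ∎

**Lemma 5.** *Let $\Sigma$ be a system, $I$ a set of its variables, and $E$ a set of its bits. Suppose that in every solution all values of $I$ have positive probability and $I$ determines $E$. Let $\Psi(E,\phi_1,\dots,\phi_r)$ be a Boolean formula, and let $C_1,\dots,C_r\subseteq I$.*

*One can construct in polynomial time a system $\Sigma'$, adding only bits, such that the following are equivalent for any levels.*

*(i) $\Sigma'$ has a solution.*

*(ii) There are a solution of $\Sigma$ and Boolean functions $\phi_j(C_j)$ for which $\Psi$ holds with probability one.*

*Proof.* We use the standard reduction from satisfiability to 3-colouring [6]. It gives in polynomial time a graph with a triangle of vertices named *false*, *true* and *neutral*, and with a vertex adjacent to *neutral* for each argument of $\Psi$. After the triangle is coloured, a truth assignment to the arguments extends to a proper 3-colouring exactly when it satisfies $\Psi$.

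Extend $\Sigma$ by assigning a new bit to every vertex.

- The vertices *false* and *neutral* receive bits $u_0$ and $u_1$.
- The vertex of $e\in E$ receives the output of a new copy of $G(u_0,u_1,e)$.
- Every other vertex receives a bit $y$ with conditions $\mathrm F(y|C,u_0,u_1)$ and $\mathrm U(y|I)$. Here $C=C_j$ for the vertex of $\phi_j$, and $C=I$ otherwise.

Finally, impose $\mathrm U(y,y'|I)$ on the two bits of each edge. This includes $\mathrm U(u_0,u_1|I)$.

Assume (i), and fix a value of $I$. Each vertex bit is then a balanced function of $(u_0,u_1)$. Its linear part is one of $u_0$, $u_1$, $u_0+u_1$, and we call this its colour. The edge conditions say that the colouring is proper. In particular, *true* has colour $u_0+u_1$.

The colour of the vertex of $\phi_j$ depends only on $C_j$, and so defines a Boolean function of $C_j$. By Lemma 4(b), the vertex of $e$ has colour $u_0+(e+\alpha_e)u_1$ for a constant $\alpha_e$. Its truth value is therefore $e+\alpha_e$. Now relabel each bit $e$ as $e+\alpha_e$. This preserves all conditions of $\Sigma$ and the dependence of $\phi_j$ on $C_j$ alone, so (ii) holds.

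Assume (ii). Take $(u_0,u_1)$ uniform and independent of the given solution, and fill in the copies of $G$ by Lemma 4(a). For each value of $I$, extend the satisfying assignment to a proper colouring by the three linear forms. Let each remaining vertex bit be its colour evaluated at $(u_0,u_1)$. All conditions of $\Sigma'$ then hold. ∎

## 5 Lower Bounds for Detecting Identifiability

We first treat binary variables.

**Theorem 2.** *Deciding whether a simple design on binary variables is identifying is coNEXP-complete. It remains coNEXP-hard among the simple designs accepted by the algorithm of [10]. In particular, for some $c>0$, no deterministic algorithm solves it in time $O(2^{n^c})$ on designs of length $n$.*

*Proof.* To certify failure, guess $\Omega$ and the signs of $\delta$, not all zero, and check (W2). Since $\delta$ may be rescaled, it remains to solve a linear program consisting of (W1) and constraints $\delta(x)\ge1$, $\delta(x)\le-1$ or $\delta(x)=0$. This takes exponential time, so the problem is in coNEXP.

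For hardness, we use the following NEXP-complete problem, the truth of dependency quantified Boolean formulas [15]. The input is a set $E$ of Boolean variables, subsets $C_j\subseteq E$, and a formula $\Psi$. The question is whether there are functions $\phi_j(C_j)$ making $\Psi(E,\phi_1,\dots,\phi_r)$ true for every value of $E$.

Apply Lemma 5 with $I=E$ to the system requiring $\mathrm U(E)$, and then apply Lemma 3. The resulting design fails to be identifying exactly when the answer is yes. It contains complete databases with the disjoint designed sets $\{u_0,z_{u_0}\}$ and $\{u_1,z_{u_1}\}$, so the algorithm of [10] accepts it. The time bound follows from $\mathrm{EXP}\subseteq\mathrm{coNEXP}$ and the time hierarchy theorem. ∎

**Corollary 1.** *Given lists $\mathcal A,\mathcal M$ of sets of parties, it is NEXP-complete to decide whether one bit can be shared with one-bit shares so that each set in $\mathcal A$ recovers it with certainty and each set in $\mathcal M$ learns nothing.*

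*Proof.* For nonempty $\mathcal A$, such a scheme amounts to a witness without the requirement in (W2) that every value occur. Lemma 3 uses this requirement only to show that $C$ takes all its values in a condition $\mathrm F(y|C)$. In the reduction of Theorem 2, every such $C$ is already uniform by the $\mathrm U$ conditions. The upper bound is proved as before. ∎

Three variables with more levels make the problem undecidable.

**Theorem 3.** *For simple designs whose variables are bits apart from three variables $X,Y,Z$, both of the following questions are undecidable.*

*(a) Is the design identifying for all finite numbers of levels of $X,Y,Z$?*

*(b) Is the design identifying when $X,Y,Z$ range over the nonnegative integers?*

*Proof.* A tile is a unit square with labels on its west, east, south and north sides. A tiling places tiles from a given finite set on $\mathbb Z^2$, without rotation, so that touching sides have equal labels. By Gurevich and Koryakov [8], no algorithm that always halts can accept every tile set with a doubly periodic tiling and reject every tile set with no tiling.

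Let $I=\{X,Y,Z\}$ and $E=\{e_1,e_2,e_3,e_4\}$. Let $\Sigma$ have the conditions
$$\begin{gathered}
\mathrm F(e_1|X,Z),\quad \mathrm F(e_2|X,Z),\quad \mathrm U(e_1,e_2|X),\quad \mathrm U(e_1,e_2|Z),\\
\mathrm F(e_3|Y,Z),\quad \mathrm F(e_4|Y,Z),\quad \mathrm U(e_3,e_4|Y),\quad \mathrm U(e_3,e_4|Z),
\end{gathered}$$
together with $\mathrm F(e_1|X,Y,Z)$, which makes every value of $I$ possible.

Given a tile set, take as unknown functions a tile $\tau(X,Y)$ and two side labels $H(Y,Z)$ and $J(X,Z)$, all encoded in binary. Let $\Psi$ say that $\tau$ belongs to the tile set and that
$$\begin{aligned}
(e_1,e_2)=(0,0)&\Rightarrow \operatorname{west}\tau=H,& (e_1,e_2)=(0,1)&\Rightarrow \operatorname{east}\tau=H,\\
(e_3,e_4)=(0,0)&\Rightarrow \operatorname{south}\tau=J,& (e_3,e_4)=(0,1)&\Rightarrow \operatorname{north}\tau=J.
\end{aligned}$$
Lemmas 5 and 3 produce a simple design $D$.

Suppose that $D$ is not identifying for some finite or countable levels. Then statement (ii) of Lemma 5 holds, and $\Psi$ is true at every $(x,y,z)$. By the $\mathrm U$ conditions, for each $x$ there is a $z$ with $(e_1,e_2)(x,z)=(0,1)$. For this $z$, there is a level $\sigma(x)$ with $(e_1,e_2)(\sigma(x),z)=(0,0)$. Consequently,
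$$\operatorname{east}\tau(x,y)=H(y,z)=\operatorname{west}\tau(\sigma(x),y)\qquad\text{for all }y.$$
In the same way, there is a map $\rho$ with $\operatorname{north}\tau(x,y)=\operatorname{south}\tau(x,\rho(y))$ for all $x,y$. The tiles $\tau(\sigma^i(x_0),\rho^j(y_0))$ tile a quadrant. By compactness, the plane can be tiled.

Conversely, suppose that there is a doubly periodic tiling. Regard it as a function $\tau$ on $\mathbb Z_N^2$ with $N\ge4$. Let $Z$ be uniform on $\mathbb Z_N$. Independently draw $\xi$ and $\eta$, each giving probability $1/4$ to each of $0,1,2$ and spreading the remaining $1/4$ evenly over $3,\dots,N-1$. Put $X=Z-\xi$ and $Y=Z-\eta$.

Let $(e_1,e_2)$ and $(e_3,e_4)$ be the binary expansions of $\min(\xi,3)$ and $\min(\eta,3)$. The variable $\xi$ is independent of each of $X$ and $Z$, and $\eta$ is independent of each of $Y$ and $Z$. So this is a solution of $\Sigma$. The formula $\Psi$ holds with
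$$H(y,z)=\operatorname{west}\tau(z,y),\qquad J(x,z)=\operatorname{south}\tau(x,z).$$
Hence $D$ is not identifying with $N$ levels, nor, by splitting levels, with countably many. An algorithm for (a) or (b) would therefore contradict [8]. ∎

In particular, no computable function of a design bounds the least number of levels at which it fails in (a). With two unrestricted variables, such a bound exists.

**Theorem 4.** *Consider a simple design in which all variables other than $X,Y$ have fixed finite sets of levels, with $n$ joint values. If it fails to be identifying for some levels of $X,Y$, then it fails when each has $32^n$ levels. Hence both questions of Theorem 3 are decidable for such designs.*

*Proof.* Take a witness and view it as a matrix of slices $\delta(x,y,\cdot)\in\mathbb R^n$. The *pattern* at $(x,y)$ is
$$\{(c,\operatorname{sign}\delta(x,y,c)):(x,y,c)\in\Omega\}.$$
There are at most $m=4^n$ patterns. The *type* of a row or column is the union of its patterns, so there are at most $8^n$ types. The types that occur divide the matrix into blocks $(\alpha,\beta)$.

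Form a new matrix with rows $(\alpha,i)$ and columns $(\beta,j)$, where $i,j\in\mathbb Z_m$. For each block, choose a surjection $\pi$ from $\mathbb Z_m$ onto the patterns in that block. Give position $(i,j)$ of the new block the pattern $\theta=\pi(i-j)$, which specifies the new set $\Omega$. Let its slice be the sum of all slices of pattern $\theta$ in the old block, divided by $|\pi^{-1}(\theta)|$. This slice has the prescribed signs. Every row and column of the new block contains all patterns of the old block, and sums to the total of the old block.

For $A\in\mathcal A$, condition (W2) is a property of each pattern if $A$ contains both $X$ and $Y$. It is a property of each row type or each column type if $A$ contains just one of them. Otherwise it is a property of the union of all patterns. All these objects are unchanged, so (W2) holds and the new table is nonzero.

Each new slice is a linear combination of old slices. Each new row or column sum is a sum of old row or column sums. The new total is $m$ times the old total. These facts give (W1) in the same three cases.

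We have a witness with at most $32^n$ rows and columns, and splitting levels gives exactly this number, or any larger one. For fixed finite levels, the existence of a witness is decidable as in Theorem 2. ∎

Finally, we show that the lower bounds survive strong positivity assumptions.

**Theorem 5.** *Fix $0<\varepsilon<1$. Restrict Definition 1 to admissible distributions whose margins on all sets of at most $p^{1-\varepsilon}$ variables are positive. Then the binary problem is still coNEXP-hard, and both questions of Theorem 3 are still undecidable.*

*Proof.* Let $D$ be a design constructed for Theorem 2 or 3, with $p_0$ variables, and put $m=(2p_0)^{\lceil1/\varepsilon\rceil}$. Replace each bit $v$ by two disjoint groups $R_v,R'_v$ of $m$ new bits. Let $R''_v$ be $R'_v$ without its last bit. For $v\in\{X,Y,Z\}$, let all three sets be $\{v\}$. Write $R_S=\bigcup_{v\in S}R_v$, and similarly for $R'_S$ and $R''_S$. There are now $p\le m^{1+\varepsilon}$ variables, so $p^{1-\varepsilon}<m$.

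Define a simple design $D^*$ as follows.

- For $M\in\mathcal M$, put $R_M$ in $\mathcal M^*$.
- For $A\in\mathcal A$, put $R_A$, $R'_A$ and $R_A\cup R''_A$ in $\mathcal A^*$.
- For each parity set $S$ of $D$ and each $v\in S$, put $R_S$ and $R_{S\setminus\{v\}}\cup R'_v$ in $\mathcal A^*$. Put all their subsets with one bit removed in $\mathcal M^*$.

Given a witness for $D$, spread each cell $x$ evenly over the new cells in which both $R_v$ and $R'_v$ have parity $x_v$ for every bit $v$. Under this spreading, the bits of an incomplete group are uniform and independent of all variables outside that group. So (W1) and (W2) for $D$ imply them for $D^*$. Every set of fewer than $m$ variables takes all its values on the new set $\Omega^*$. Here we use that $X,Y,Z$, if present, lie in one designed set. By Lemma 2(a), $D^*$ fails within the restricted class.

Conversely, take any witness for $D^*$. Every bit $v$ of $D$ lies in a parity set. By Lemma 2(b), the parities of $R_v$ and $R'_v$ therefore differ by a constant on $\Omega^*$.

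Let $A\in\mathcal A$. Consider two values of $R_A$ with the same group parities and the same values of those of $X,Y,Z$ that belong to $A$. By (W2), they occur in two cells of $\Omega^*$ with a common value of $R''_A$. These cells agree on all of $R'_A$, so they have the same sign. Thus the sign depends only on the value of $A$ obtained by replacing each group $R_v$ by its parity. Summing the witness under this replacement gives a witness for $D$.

So $D^*$ is identifying within the restricted class exactly when $D$ is identifying. For fixed $\varepsilon$, the construction takes polynomial time. ∎

The lower bounds apply to the class of all designs. The upper bounds in Theorems 2 and 4 are proved only for simple designs.

## 6 A Numerical Example

The dependence on levels already appears with three variables. Consider the design
$$[1],\quad[2],\quad[3],\quad[1|23],\quad[2|13],\quad[3|12].$$
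The algorithm of [10] accepts it. Ours stops at $\{V,12,13,23\}$ and rejects it.

With three levels per variable, Tab. 1 gives two equivalent distributions. Under both, each variable is uniform, every pair of values is possible, and two variables determine the third through $x_1+x_2+x_3\equiv0\pmod 3$.

**Table 1.** Two distributions that the six databases cannot distinguish

| Cells | Number of cells | $P$ per cell | $Q$ per cell |
|---|---|---|---|
| all three values equal | 3 | 1/9 | 2/9 |
| all three values distinct | 6 | 1/9 | 1/18 |
| exactly two values equal | 18 | 0 | 0 |

With two levels per variable, the same design is identifying, whatever the zeros. The argument is that of Kilian and Nisan for threshold sharing (see [4]). Given a witness, draw one cell from its normalized positive part and, independently, one from its normalized negative part. By (W2), the cells agree in at most one coordinate. By (W1), each coordinate has the same distribution in both draws, so it agrees with probability at least $1/2$. The expected number of agreements is then at least $3/2$, a contradiction.
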